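# A short proof that one Rescorla-Wagner algorithm learns the ΔP and PC parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Yuille's theorem that a single variant of the Rescorla-Wagner algorithm learns the parameters of both the $\Delta P$ and $PC$ causal models. Once we condition on the causes, the two weights become geometrically weighted averages of two independent sequences of coin tosses. The limiting means and covariances then follow by summing geometric series, and the same formula gives the convergence conditions and rates. No fixed point equations are solved and no eigenvectors are computed. The argument also identifies the limiting distribution, under which the weights are independent.

## 1 Introduction

Human causal learning has been described both by probabilistic models [1,2] and by the Rescorla-Wagner (RW) algorithm [3], and several authors have related the two descriptions [4,5,6]. The main result of Yuille [5] is that one linear variant of RW estimates the parameters of both the $\Delta P$ and $PC$ models. His Theorem 2 gives the limiting means and covariances, and his Theorem 5 gives the convergence conditions and rates.

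This paper derives both theorems from one formula. The ingredients are classical. The one-weight rule is the linear learning model of Bush and Mosteller [7], whose limiting distribution was studied in [8,9]. It is also the geometric moving average of Roberts [10], whose variance is well known. Listing the samples from newest to oldest is the backward iteration surveyed by Diaconis and Freedman [11], and keeping a separate list of outcomes for each alternative is a standard device for bandit problems [12]. Our contribution is to observe that conditioning on the causes reduces the whole of Yuille's result to these elementary ideas. The proofs use none of the cited results.

In Section (2) we recall the two causal models. Section (3) describes the algorithm and proves the main theorem. Section (4) obtains the convergence rates and compares the argument with earlier ones. Section (5) treats more than two causes.

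## 2 The Causal Models and Their Parameters

A trial consists of binary causes $\vec C=(C_1,C_2)$ and a binary outcome $E$. The trials are i.i.d. with distribution $P_{emp}(E,\vec C)$, and $\langle\cdot\rangle$ denotes expectation. The two models are

$$P_{\Delta P}(E=1|\vec C)=\omega_1C_1+\omega_2C_2,\qquad P_{PC}(E=1|\vec C)=\omega_1C_1+\omega_2C_2-\omega_1\omega_2C_1C_2. \tag{1}$$

Let $G_i$ indicate that cause $i$ occurs *alone*, and let $\beta_i$ be the probability of this event:

$$G_1=C_1(1-C_2),\qquad G_2=C_2(1-C_1),\qquad \beta_i=\langle G_i\rangle. \tag{2}$$

The *genericity condition* of [5] is $\beta_1\beta_2\neq0$, and we assume it throughout. In both models,

$$\omega_i=P_{emp}(E=1\,|\,G_i=1). \tag{3}$$

So the parameters are identifiable, and if the data comes from either model they are its Maximum Likelihood (ML) parameters under $P_{emp}$.

Equation (3) is all that we need from the models. We therefore allow any $P_{emp}$ and take (3) as the definition of $\omega_i$.

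## 3 The Variant Rescorla-Wagner Algorithm

### 3.1 The Update Rule

The algorithm, equation (8) of [5], changes two weights on each trial by

$$\Delta V_i=\alpha_iG_i(E-V_i),\qquad i=1,2. \tag{4}$$

We write $q_i=1-\alpha_i$, with the convention $0^0=1$. The weights after $t$ trials are $\vec V(t)$. The initial weights $\vec V(0)$ may be random but are independent of the trials. A distribution on the weights is *fixed* if one trial leaves it unchanged.

### 3.2 What Is the Limiting Distribution?

Let $X_{ik}$, for $i=1,2$ and $k\ge0$, be binary variables with means $\omega_i$. They are independent of each other, of the trials, and of $\vec V(0)$.

**Theorem 1.** *Suppose $0<\alpha_1,\alpha_2<2$. From any initial distribution, $\vec V(t)$ converges in distribution to the pair*

$$W_i=\alpha_i\sum_{k=0}^{\infty}q_i^kX_{ik},\qquad i=1,2. \tag{5}$$

*The distribution $P^*$ of this pair is the unique fixed distribution. Under $P^*$ the weights are independent, with means and covariances*

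$$V_i^*=\omega_i,\qquad \Sigma_{ii}=\omega_i(1-\omega_i)\frac{\alpha_i}{2-\alpha_i},\qquad \Sigma_{12}=\Sigma_{21}=0. \tag{6}$$

Proof. Condition on $\vec V(0)$ and on the whole sequence of causes. The outcomes remain independent. Let $n_i$ count the trials, among the first $t$, on which cause $i$ occurs alone. Each of them replaces $V_i$ by $q_iV_i+\alpha_iE$, where $E$ has mean $\omega_i$. The other trials leave $V_i$ unchanged, and no trial counts for both causes. Listing the outcomes for each cause from newest to oldest, we see that $(V_1(t),V_2(t))$ has the same joint distribution as

$$q_i^{n_i}V_i(0)+\alpha_i\sum_{k=0}^{n_i-1}q_i^kX_{ik},\qquad i=1,2. \tag{7}$$

This holds conditionally, and hence also unconditionally. Since $\beta_i>0$, we have $n_i\to\infty$ almost surely. Since $|q_i|<1$, the pair (7) then tends to (5), which proves convergence.

A trial either changes nothing or turns one $W_i$ into $q_iW_i+\alpha_iE$, a series of the same form with a fresh toss in front. So $P^*$ is fixed. It is the only fixed distribution because every initial distribution converges to it.

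Finally, $W_1$ and $W_2$ use different tosses, so they are independent. Summing geometric series, $W_i$ has mean $\omega_i\alpha_i/(1-q_i)$ and variance $\omega_i(1-\omega_i)\alpha_i^2/(1-q_i^2)$. These are the values in (6). ∎

This contains Theorem 2 of [5]. It also shows why the two models give the same answer. They differ only on trials where both causes are present, and those outcomes never enter (7). The distribution of the causes affects only the number of terms in (7), so it disappears in the limit.

## 4 Rates of Convergence

We obtain the rates by using (7) at finite $t$. Let $x_i(t)=V_i(t)-\omega_i$, and define

$$\mu_i=\langle1-\alpha_iG_i\rangle,\qquad \rho_{ij}=\langle(1-\alpha_iG_i)(1-\alpha_jG_j)\rangle. \tag{8}$$

Then $\mu_i=1-\alpha_i\beta_i$ and $\rho_{ii}=1-(2\alpha_i-\alpha_i^2)\beta_i$. So $\lambda=\max\{|\mu_1|,|\mu_2|,\rho_{11},\rho_{22}\}$ is the number called $\lambda^*$ in [5].

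**Theorem 2.** *Let $\alpha_1,\alpha_2\neq2$, define $\Sigma$ by (6), and let $\vec V(0)$ have finite second moments. For all $t,i,j$,*

$$\langle x_i(t)\rangle=\mu_i^t\langle x_i(0)\rangle,\qquad \langle x_i(t)x_j(t)-\Sigma_{ij}\rangle=\rho_{ij}^t\,\langle x_i(0)x_j(0)-\Sigma_{ij}\rangle. \tag{9}$$

*We have $\lambda<1$ if and only if $0<\alpha_1,\alpha_2<2$. In that case the means and covariances converge to (6) with error $O(\lambda^t)$.*

Proof. Formula (7) holds for all $\alpha_i$. Subtracting $\omega_i$ from it leaves

$$q_i^{n_i}x_i(0)+\alpha_i\sum_{k=0}^{n_i-1}q_i^k(X_{ik}-\omega_i).$$

Given $\vec V(0)$ and the causes, the second terms for $i=1,2$ are independent, with means zero and variances $\Sigma_{ii}(1-q_i^{2n_i})$. So the conditional expectations of $x_i(t)$ and $x_i(t)x_j(t)-\Sigma_{ij}$ are their initial values multiplied by $q_i^{n_i}$ and $q_i^{n_i}q_j^{n_j}$ respectively. But $q_i^{n_i}$ is the product of $1-\alpha_iG_i$ over $t$ i.i.d. trials, so averaging gives (9).

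By (8) and Cauchy-Schwarz, $\mu_i^2\le\rho_{ii}$ and $\rho_{12}^2\le\rho_{11}\rho_{22}$. The first inequality shows that $\lambda<1$ exactly when both $\rho_{ii}<1$, that is, when $0<\alpha_1,\alpha_2<2$. The second shows that $|\rho_{12}|\le\lambda$, so the error bound follows from (9). ∎

This contains Theorem 5 of [5], for arbitrary $P_{emp}$. The eigenvector displayed there is the list of limiting moments $(\Sigma_{11}+\omega_1^2,\ \Sigma_{22}+\omega_2^2,\ \omega_1,\ \omega_2,\ 1)$.

Theorem 2 of [5] does not state a range for the $\alpha_i$, so we check that nothing has been lost. The values $0$ and $2$ must be excluded, because the weight never moves in the first case and (6) is undefined in the second. For all other values, $\mu_i\ne1$ and $\rho_{ii}\neq1$. Hence (9) forces any fixed distribution with finite second moments to have means $\omega_i$ and variances $\Sigma_{ii}$. If some $\alpha_i$ lies outside $[0,2]$, then $\Sigma_{ii}\le0$, so that weight is constant and the cross covariance vanishes. Thus (6) holds in these cases too, whenever such a distribution exists.

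We can now compare the arguments. The proof in [5] derives linear equations for the stationary moments of a general linear rule and specializes them to (4). It gets convergence from a theorem on products of random matrices and the eigenvectors of a $5\times5$ matrix, whose calculation is omitted. We know of no other published proof of the full two-cause result.

That route can be shortened by using a scalar recurrence for each moment, in the style of [7]. But one must still derive and solve the recurrences, and then argue separately that a limiting distribution exists, as is done for related algorithms in [8,13,14]. In Theorem 1, formula (7) replaces all of these steps, and the only calculation is the summation of two geometric series. The matrix method does have a wider scope, since it also applies to rules in which the weights interact, such as the basic RW algorithm.

## 5 Generalization

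The proofs apply to any number of weights with updates

$$\Delta V_i=\alpha_iG_i(Y_i-V_i), \tag{10}$$

where the $G_i$ indicate distinct patterns of causes, each of positive probability, and $Y_i$ is a function of $E$. We take $X_{ik}$ to have the distribution of $Y_i$ given $G_i=1$. Its mean and variance replace $\omega_i$ and $\omega_i(1-\omega_i)$, and nothing else changes.

For example, Section 5 of [5] considers generative causes $C_i$ and preventative causes $L_j$, with

$$P(E=1|\vec C,\vec L)=\Big\{1-\prod_{i=0}^n(1-\omega_iC_i)\Big\}\prod_{j=1}^m(1-\Omega_jL_j). \tag{11}$$

The background cause $C_0$ is always present and has known strength $\omega_0$, which we take in $(0,1)$. Let $G_k$ indicate that $C_k$ is the only other cause present, let $H_l$ indicate the same for $L_l$, and assume that these events have positive probability. On them, $E$ has mean $\omega_0+(1-\omega_0)\omega_k$ and $\omega_0(1-\Omega_l)$ respectively. Consider the updates

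$$\Delta V_k=G_k\big(E-\omega_0-(1-\omega_0)V_k\big),\qquad \Delta U_l=H_l\big(\omega_0-E-\omega_0U_l\big). \tag{12}$$

The first has the form (10) with $\alpha=1-\omega_0$ and $Y=(E-\omega_0)/(1-\omega_0)$. The second has $\alpha=\omega_0$ and $Y=1-E/\omega_0$. So the weights converge in distribution to independent limits with means $\omega_k$ and $\Omega_l$.

Observe that equation (23) of [5] has $E-\omega_0$ in place of $\omega_0-E$ in the second update. With that sign, the limiting mean of $U_l$ is $-\Omega_l$.

## 6 Conclusion

This paper showed that, given the causes, the variant RW algorithm computes independent geometric moving averages. Yuille's means, covariances, convergence conditions and rates all follow from this observation, under his genericity condition. It also gives the limiting distribution explicitly, shows that this is the only fixed distribution, and yields exact first and second moments after any number of trials.
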